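# Singular Limits of General Riemannian Barrier Flows in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of the interior gradient systems $\dot x+g_k(x)^{-1}\nabla\Phi(x)=0$, where the $g_k\ge I$ are smooth complete metrics on the interior of a closed convex set $C\subset\mathbb R^n$, chosen independently of $\Phi$. Hessian metrics lead to the singular Riemannian barrier systems of Attouch, Bolte, Redont and Teboulle. For general metrics, $n\ge3$, and normalized polynomial objectives of any fixed degree, we determine all limits: a measurable family of curves is an almost everywhere limit if and only if almost every curve stays in $C$ and satisfies $|\dot x|^2+\frac{d}{dt}\Phi(x)\le0$. With random metrics and almost sure convergence, we treat every objective with locally Lipschitz gradient. In that sense, for $n\ge3$, we characterize the locally Lipschitz feedback laws on $\mathbb R^n$ which are limits of gradient systems, and we obtain the classical gradient-projection system as a vanishing barrier limit. For $C\ne\mathbb R^n$, the last result is false in the plane, and for $n\geq 2$ it cannot hold locally uniformly in the initial point.

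**Keywords:** Riemannian gradient systems, barrier methods, gradient projection, singular perturbations, non-Hessian metrics.

**AMS classification:** 34A60, 34E15, 37N40, 49J45, 90C51.

## 1 Introduction

The object of this paper is the class of systems

$$(\mathrm R_g)\qquad \dot x(t)+g(x(t))^{-1}\nabla\Phi(x(t))=0,$$

where $g$ is a Riemannian metric on the interior of a closed convex set $C$, whose singularity at the boundary keeps the trajectories feasible. The metric is the method and $\Phi$ is its input: the same $g$ has to serve for all objectives.

The classical way of minimizing $\Phi$ over $C$ in continuous time is instead the gradient-projection system

$$(\mathrm{GP})\qquad \dot x(t)+\nabla\Phi(x(t))+N_C(x(t))\ni0,$$

where $N_C$ is the normal cone. One might expect $(\mathrm R_g)$ to approach (GP) when $g$ becomes Euclidean inside $C$.

Attouch, Bolte, Redont and Teboulle [3] found that this does not happen for the Hessian metrics $g=\nabla^2h$ of [1]. Suppose that the potentials are uniformly strongly convex and Mosco convergent, with bounded initial subgradients. Then the limit trajectories solve

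$$(\mathrm{SRB})\qquad \frac{d}{dt}\partial h(x(t))+\nabla\Phi(x(t))\ni0 .$$

A vanishing barrier gives $h=\frac12|\cdot|^2+\delta_C$. Its trajectories remember the normal force they have received, and they leave the boundary later than those of (GP). This delay matters: for a smooth nonconvex objective, the Karush–Kuhn–Tucker gap may remain bounded away from zero forever [2]. For convex quadratic $\Phi$, the passage to the limit has recently been extended to potentials which are not strongly convex [5], and the limit is again of type (SRB).

Barrier metrics need not be Hessians (see [6] for a general framework), and two questions remain:

- Is the delay unavoidable for a Riemannian barrier, or can (GP) itself be a vanishing barrier limit?
- What is the closure of the whole class $(\mathrm R_g)$?

There are reasons to expect a small closure. System $(\mathrm R_g)$ depends on $\nabla\Phi$ through a symmetric linear map. It is also reversible, since changing $\Phi$ into $-\Phi$ reverses time, whereas (GP) merges trajectories.

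Our main result, theorem 3.1, is that in dimension $n\ge3$ none of this survives. For polynomial objectives and almost everywhere convergence, the only constraints on a limit of metrics $g\ge I$ are feasibility and the dissipation inequality. Theorem 3.2 is a counterpart for feedback laws, with random metrics and all objectives with locally Lipschitz gradient. In the same setting, theorem 2.1 shows that (GP) is a vanishing barrier limit for $n\ge3$, and that it is not for $n=2$ unless $C=\mathbb R^2$.

The proofs build a finite automaton into the metric. A funnel concentrates the trajectories near a point. A short Euclidean flight then sorts them according to the direction of $\nabla\Phi$, and thin wires carry each class to a prescribed place. Every wire can be run backwards, but in dimension at least three a given trajectory almost never meets a wire by accident.

Some related results should be recalled. Away from equilibria, a differential equation with a strict Lyapunov function is a gradient system [4], but the metric then depends on that function. Riemannian metrics approximate symmetric Finsler metrics in the sense of $\Gamma$-convergence [7], which concerns lengths and not trajectories. Oscillating dissipation in one dimension is studied in [11]. Closest in spirit is the determination by Camar-Eddine and Seppecher [9] of the Mosco closure of diffusion functionals in dimension three. The idea of connecting distant points by thin fibres is taken from there.

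The metrics below are very intricate, and no numerical efficiency is claimed. We also leave open whether, for $n\geq3$, one deterministic sequence can yield (GP) for every objective and every initial point.

## 2 The model example. Gradient projection as a vanishing barrier limit.

The standing hypotheses are the following.

**H1.** $C\subset\mathbb R^n$ is closed and convex, with nonempty interior $\Omega$.

**H2.** An *objective* is a $\mathcal C^1$ function $\Phi:\mathbb R^n\to\mathbb R$ with locally Lipschitz gradient. We always write $f=-\nabla\Phi$.

A *metric* is a $\mathcal C^\infty$ field of symmetric positive definite matrices. A *barrier metric* is a complete metric $g\ge I$ on $\Omega$. Along its trajectories,

$$|\dot x|^2\le\langle g(x)\dot x,\dot x\rangle=-\frac{d}{dt}\Phi(x),\tag{1}$$

so they exist and remain in $\Omega$ for all $t\ge0$ if $\Phi$ is bounded below. A sequence $(g_k)$ of barrier metrics is a *vanishing barrier* if, on each compact subset of $\Omega$, $g_k=I$ for all large $k$.

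Curves $x_k$ *converge* to a curve $x$ if, on each compact interval on which $x$ is defined, they are eventually defined and converge uniformly. Random metrics are always drawn independently of $\Phi$ and of the initial point $x_0$.

For Lipschitz $f$, system (GP) is a Lipschitz perturbation of a maximal monotone evolution, and it has a unique solution from each $x_0\in C$ (see [8]). By Gronwall's lemma, this solution depends in a Lipschitz way on $x_0$ and on $f$, on bounded time intervals. Almost everywhere, the normal component $f(x)-\dot x$ is orthogonal to $\dot x$, so both vectors have norm at most $|f(x)|$.

**Theorem 2.1** *Assume* **H1-2**.

- **a.** *If $n\ge3$, there is a random vanishing barrier $(g_k)$ such that, for every objective and every $x_0\in\Omega$, the trajectories of $(\mathrm R_{g_k})$ converge almost surely to that of (GP).*
- **b.** *If $n=2$ and $C\ne\mathbb R^2$, there are $c,T>0$ and two pairs $(\Phi_\pm,x_{0,\pm})$, with $\Phi_\pm$ smooth and strongly convex and $x_{0,\pm}\in\Omega$, such that no metric has both trajectories within $c$ of those of (GP) on $[0,T]$. In particular,* **a** *fails.*
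- **c.** *If $n\ge2$ and $C\ne\mathbb R^n$, there is a smooth $\Phi$ such that no sequence of metrics yields convergence to (GP), locally uniformly in $x_0\in\Omega$, for both $\Phi$ and $-\Phi$.*

Point **a** is proved in section 5, and points **b** and **c** in section 7.

**Corollary 2.1** *Let $n\ge3$, and let $(g_k)$ be as in point* **a**, *with trajectories $x_k$.*

- **a.** *Almost every realization of $(g_k)$ is a deterministic vanishing barrier which yields (GP) for Lebesgue almost every polynomial of each degree and almost every $x_0\in\Omega$.*
- **b.** *If $\Phi$ is $m$-strongly convex, with minimum point $x^*$ on $C$, then almost surely $|x_k(t)-x^*|\le e^{-mt}|x_0-x^*|+o(1)$ as $k\to\infty$, uniformly in $t\ge0$.*

**Proof.** Point **a** is Fubini's theorem. For **b**, the solution of (GP) satisfies the estimate without the $o(1)$, which settles each interval $[0,T]$. For $t\ge T$, (1) gives $\frac m2|x_k(t)-x^*|^2\le\Phi(x_k(T))-\Phi(x^*)$. Let $k\to\infty$ and then $T\to\infty$. $\square$

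## 3 The main result. The closure of the Riemannian barrier systems.

Fix $d\ge1$. Let $\Pi_d$ be the space of polynomials of degree at most $d$ which vanish at $0$, equipped with a Euclidean norm, and let $\mathbb S_d$ be its unit sphere. Working on $\mathbb S_d$ loses nothing, since a positive factor in front of $\Phi$ only rescales time in $(\mathrm R_g)$. The set $\mathbb S_d\times\Omega$ carries its Lebesgue measure.

**Theorem 3.1** *Assume* **H1** *and $n\ge3$. Let $\pi=(\Phi,x_0)\mapsto\xi_\pi$ be a measurable map from $\mathbb S_d\times\Omega$ to $\mathcal C([0,+\infty[;\mathbb R^n)$, with $\xi_\pi(0)=x_0$. The following are equivalent.*

- **a.** *There is a deterministic sequence of barrier metrics $g_k$ whose trajectories converge to $\xi_\pi$ for almost every $\pi$.*
- **b.** *For almost every $\pi$, the curve $\xi=\xi_\pi$ lies in $C$, is locally absolutely continuous, and satisfies*

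$$|\dot\xi|^2+\frac{d}{dt}\Phi(\xi)\le0\quad\text{a.e.}\tag{2}$$

*Moreover, the metrics can be chosen so that, for almost every $x\in\Omega$, $g_k(x)=I$ for all large $k$.*

Inequality (2) is the basic energy estimate of [3]. The theorem requires nothing else: no differential equation, no semigroup property, and no local dependence on $\Phi$. For instance, with $C=\mathbb R^n$ and $d=2$, one sequence of metrics can, in the limit, drive almost every positive definite quadratic problem to its solution along a straight line.

For arbitrary objectives, consider a feedback law

$$(\mathrm F_V)\qquad \dot x(t)=V\big(x(t),-\nabla\Phi(x(t))\big).$$

**Theorem 3.2** *Let $n\ge3$ and $\alpha\ge0$, and let $V:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. The following are equivalent.*

- **a.** *There are random metrics $g_k\ge\alpha I$ on $\mathbb R^n$ such that, for every objective and every $x_0$, the trajectories of $(\mathrm R_{g_k})$ converge almost surely to that of $(\mathrm F_V)$.*
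- **b.** *For all $x,u\in\mathbb R^n$ and $\lambda\ge0$, one has $V(x,\lambda u)=\lambda V(x,u)$ and $\alpha|V(x,u)|^2\le\langle V(x,u),u\rangle$.*

The law $V$ need not be linear, or even odd, in $u$. With $\alpha=0$ and $V(x,u)=Ju$ for a skew-symmetric $J$, even Hamiltonian flows are limits of gradient flows, for metrics independent of the Hamiltonian.

**Proof of a $\Rightarrow$ b in both theorems.** By (1), the trajectories $x_k$ in theorem 3.1 satisfy $\int_s^t|\dot x_k|^2\le\Phi(x_k(s))-\Phi(x_k(t))$. Weak lower semicontinuity in $L^2$ gives the same inequality for $\xi$, and hence (2). The curve lies in $C$ because $C$ is closed.

In theorem 3.2, take $\Phi=-\langle u,\cdot\rangle$. Then

$$\frac{\alpha}{t}|x_k(t)-x_0|^2\le\alpha\int_0^t|\dot x_k|^2\le\langle u,x_k(t)-x_0\rangle .$$

Pass to the limit in $k$, divide by $t$ and let $t\to0$ to obtain the inequality in **b**. The trajectory for $\lambda\Phi$ is $x_k(\lambda t)$, which gives the homogeneity. $\square$

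The converse implications occupy sections 4 to 6.

## 4 Circuits and the metrics they generate.

Let $B_L$ be the closed ball of radius $L\ge1$ about $0$. Denote by $\mathcal P_L$ the set of *problems* $\pi=(\Phi,x_0)$ such that $x_0\in B_L$, $\Phi$ vanishes outside $B_L$, and $f$ is $L$-Lipschitz and bounded by $L$. It is compact for the convergence of $x_0$ and the uniform convergence of $f$.

A *mobility* is the inverse $A$ of a metric $g\ge I$ on $\mathbb R^n$. Its trajectories solve $\dot x=A(x)f(x)$. To *travel* a segment of unit direction $v$ with *conductance* $a\in\,]0,1]$ means to move along it according to

$$\dot x=a\langle f(x),v\rangle v .$$

**Definition.** A *gate* consists of:

- a compact convex polytope $D$ of dimension $n-1$, its *tile*;
- a point $p$ outside the hyperplane of $D$, its *apex*;
- an *end point* $q\ne p$, and a conductance $a$.

Its *funnel* is $F=\operatorname{conv}(D\cup\{p\})$. Its *wire* is $[p,q]$, with unit direction $v$. The unit normal to $D$ on the side of $p$ is denoted by $\mathbf n$. A *circuit* is a finite set of gates whose funnels have disjoint interiors and whose wires are disjoint.

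**Definition.** A *regular path* for a problem is an initial portion of a finite concatenation, starting at $x_0$, of alternating arcs of the following two kinds.

1. A *flight* solves $\dot x=f(x)$. It meets no wire, except at its initial point when this point ends the preceding passage. It meets no funnel, except at its terminal point.

2. A *passage* through a gate starts at a point $y\in\operatorname{ri}D$ which lies in no other funnel. It travels $[y,p]$ with conductance $1$, and then $[p,q]$ with conductance $a$. The segment $[y,p]$ must meet no other wire, and

$$\langle f(y),\mathbf n\rangle>0,\qquad \langle f(x),p-y'\rangle>0\ \ (x\in F,\ y'\in D),\qquad \langle f,v\rangle>0\ \text{ on }[p,q].\tag{3}$$

We now attach mobilities to a circuit. For each gate, take the first vector $\mathbf m$ in a fixed dense sequence such that $\langle\mathbf m,v\rangle>0$ and $\langle\mathbf m,p-y'\rangle>|p-y'|$ for all $y'\in D$. Such a vector exists if the gate admits a passage, because by (3) a large multiple of $f(p)$ satisfies these open conditions. The other gates receive no tube in what follows.

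For $0<r<1$, put $\Sigma_r=\{x\in F:\langle\mathbf m,p-x\rangle=r\}$. The *tube* of the gate is

$$\{x+tv:\ x\in\Sigma_r,\ t\ge0,\ \langle x+tv-q,v\rangle\le0\}.$$

It lies within distance $r$ of the wire, so the tubes are disjoint for small $r$. For larger $r$, overlaps are resolved in a fixed order. Define

$$M_r(x)=\begin{cases}a\,v\otimes v&\text{in a tube},\\ e\otimes e,\quad e=\dfrac{p-x}{|p-x|},&\text{in the interior of a funnel, outside the tubes},\\ I&\text{elsewhere.}\end{cases}$$

Let $\tilde M_r$ be the convolution of $M_r$ with a smooth probability density supported in the ball of radius $r^2$, and set

$$A_r=(1-r^2)\tilde M_r+r^2I .$$

This is a mobility, equal to $I$ at distance more than $r^2$ from the funnels and tubes. Its trajectory for the problem $\pi$ is denoted by $x^{r,\pi}$.

**Lemma 4.1** *Let $\gamma:[0,T]\to\mathbb R^n$ be a regular path for $\pi\in\mathcal P_L$. Then $x^{r,\pi'}\to\gamma$ uniformly on $[0,T]$, as $r\to0$ and $\pi'\to\pi$ in $\mathcal P_L$.*

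**Proof.** Write $x=x^{r,\pi'}$, and let $f'$ be the force of $\pi'$. All speeds are at most $L$. The constants below, among them $c>0$, depend on the circuit and on $\pi$ but not on $(r,\pi')$.

Near any compact part of a flight which avoids the circuit, $A_r=I$ for small $r$, and continuous dependence applies. It remains to examine a passage. Suppose that convergence holds up to the time when $\gamma$ reaches $y$.

*The tile.* In a fixed small ball about $y$, the velocity is an average of $f'$ and of vectors $\langle f',e\rangle e$. By (3), their components along $\mathbf n$ are at least $c$. After a time $o(1)$, the trajectory is therefore inside the funnel, at a point $y+o(1)$ and at height more than $r^2$ above $D$.

*The funnel.* Consider the motion until it reaches the slab $|\langle\mathbf m,p-x\rangle-r|\le|\mathbf m|r^2$. Before that time, $|p-x|\ge cr$, and the ball of radius $r^2$ about $x$ misses the tube of the gate. As long as this ball lies in the funnel and misses the other tubes,

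$$\dot x=\langle f'(x),e\rangle e+O(r^2/|p-x|).$$

Thus $|p-x|$ decreases at a rate at least $c$, while $|\dot e|=O(r^2/|p-x|^2)$. The total variation of $e$ is therefore $O(r)$. It follows that $x$ stays within $o(1)$ of $[y,p]$, hence away from the other tubes, and at distance at least $c|p-x|$ from the lateral boundary of $F$. The estimate thus persists up to the slab. Also, $|p-x|$ obeys the same scalar equation as along $\gamma$, up to $o(1)$.

*The junction.* The trajectory enters the slab within $O(r^2)$ of a point of $\Sigma_r$ which is at distance at least $cr$ from the relative boundary of $\Sigma_r$. Near that point, the velocity is, up to $O(r^2)$, an average of vectors $\langle f',e\rangle e$ and $a\langle f',v\rangle v$. Their scalar products with $\mathbf m$ are at least $c$. The slab is crossed in time $O(r^2)$, and $x$ is then in the tube, at distance at least $cr$ from its lateral boundary.

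*The tube.* Here $\dot x=a\langle f'(x),v\rangle v+O(r^2)$. The travel time is bounded, so the lateral drift is $O(r^2)$. The trajectory stays inside the tube and follows $\gamma$ up to $o(1)$.

*The end point.* A fixed small ball about $q$ meets no funnel and no other tube. In this ball $\langle\dot x,v\rangle\ge c$, and $A_r=I$ where $\langle x-q,v\rangle>r^2$. So $x$ leaves the tube at a point $q+o(1)$, at the time prescribed by $\gamma$ up to $o(1)$, and then follows the next flight.

Induction on the number of passages completes the proof. $\square$

We next describe what a circuit can be made to do.

**Definition.** A *plan* consists of finitely many pairwise disjoint *rooms*, which are compact convex polytopes with nonempty interior, together with *instructions*. These assign to each boundary point $y$ of a room and each unit vector $\omega$ a conductance $a(y,\omega)$ and a point $Q(y,\omega)$. The points $Q$ range over a finite subset of the interiors of the rooms.

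A *$\rho$-run* of the plan is an initial portion of a path of speed at most $L$, which starts at $x_0$ in a room and repeats the following steps.

1. It solves $\dot x=f(x)$, staying within $\rho$ of the current room, up to an *exit point* $y$ with $f(y)\ne0$.

2. It reaches a point $p$ in time at most $\rho$. It then makes a *transfer*: it travels $[p,q]$ with conductance $a(y',\omega)$, where $y'$ is on the boundary of the current room and

$$|y'-y|\le\rho,\qquad \Big|\omega-\frac{f(y)}{|f(y)|}\Big|\le\rho,\qquad |p-y|\le\rho,\qquad |q-Q(y',\omega)|\le\rho.\tag{4}$$

The room containing $Q(y',\omega)$ then becomes the current room. An exit point is *safe* if $\langle f,q-p\rangle>0$ on $[p,q]$ for all choices allowed by (4).

**Lemma 4.2** *Let $n\ge3$. Fix a plan, a compact subset $K_0$ of the interiors of its rooms, an integer $N$, and $L\geq 1$, $T,\rho,\varepsilon>0$. There is a random circuit, with a fixed number of gates, which has the following properties.*

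- **a.** *For each $\pi\in\mathcal P_L$ with $x_0\in K_0$, with probability at least $1-\varepsilon$, there is a regular path which is a $\rho$-run and which ends at time $T$, or after $N$ transfers, or at an unsafe exit point.*
- **b.** *The funnels lie within $\rho$ of the boundaries of the rooms. Each wire either does so too, or joins points within $\rho$ of some $y$ and $Q(y,\omega)$ respectively.*

**Proof.** Decreasing $\rho$ strengthens the statement. We may thus assume that the balls of radius $2\rho$ about the points of $K_0$ and about the values of $Q$ lie in the rooms.

*Construction.* We use small parameters $\theta,\ell,\ell_1,b,b_1,\sigma$, chosen in this order, each sufficiently small in terms of the data and of the preceding ones. Cut each facet of each room, with outer normal $\mathbf n$, into tiles of diameter at most $\ell_1$. In every tile $D$, mark a point $c_D\in\operatorname{ri}D$. Above $D$, place the following gates.

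- A *collecting* gate has tile $D$, apex $c_D+\ell\mathbf n$, end point $c_D+2\ell\mathbf n$ and conductance $1$.
- The *screen* $D+(2\ell+b)\mathbf n$ is cut into tiles $D'$ of diameter at most $b_1$, with marked points $c_{D'}$. Each carries a *dispatching* gate with apex $c_{D'}+\ell\mathbf n$. Let $\omega$ be the unit vector pointing from $c_D+2\ell\mathbf n$ to $c_{D'}$. The conductance is $a(c_D,\omega)$, and the end point is drawn uniformly in the ball of radius $\rho$ about $Q(c_D,\omega)$.

Translate the rooms, tiles, apexes and collecting end points by a common vector $\zeta$, uniform in the ball of radius $\rho/2$. Finally, perturb each apex and each collecting end point uniformly in a ball of radius $\sigma$. All draws are independent.

The funnels above $D$ lie in the prism $D+[0,4\ell]\mathbf n$. By convexity, and because $\ell$ is small, these prisms have disjoint interiors and avoid the interiors of the translated rooms. Within one prism, the funnels lie at different heights or above different tiles of the screen. So the funnels have disjoint interiors, and **b** holds.

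*Motion in a prism.* Suppose that a flight reaches the boundary of its translated room at $y\in\operatorname{ri}D$, with $\langle f(y),\mathbf n\rangle\ge\theta$. For the moment, ignore accidental encounters with wires and with edges of tiles.

In the prism, $f=f(y)+O(\ell)$. The collecting wire and the generating segments of all the funnels are as nearly parallel to $\mathbf n$ as we wish. Hence (3) holds, except perhaps on the dispatching wire, and the height increases at a rate at least $\theta/2$.

The flight from the collecting end point has length $O(b/\theta)$, so it hits the screen. Its chord has the direction of an average of $f$, which is $f(y)/|f(y)|+O(\ell/\theta)$. The label $\omega$ of the tile which it hits differs from this direction by $O((b_1+\sigma)/b)$. The dispatching apex is reached in time $O(\ell/\theta)$. Thus step 2 of a $\rho$-run is carried out, with $y'$ the untranslated marked point of $D$. If $y$ is safe, (3) holds on the dispatching wire too.

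*Grazing exits.* Let $S_t$ be the flow of $f$, and let $E$ be a facet. Consider the Lipschitz map $\Psi(t,y)=S_{-t}y$ on $[0,T]\times E$. For $z$ parallel to $E$,

$$\Psi(t+s,y+z)=S_{-t}\big(y+z-sf(y)+o(|s|+|z|)\big).$$

Since $S_{-t}$ is $e^{LT}$-Lipschitz, $|\det D\Psi|\le e^{nLT}|\langle f(y),\mathbf n\rangle|$ almost everywhere. By the area formula [10], the image of a set under a Lipschitz map has measure at most the integral of the Jacobian over that set. Hence the starting points whose flight exits within time $T$ with normal speed less than $\theta$ form a set of measure $O(\theta)$. The constant depends only on the plan, $L$ and $T$. The starting points whose flight hits the relative boundary of a tile form a null set, and the same holds for the screens.

For the first flight, the randomness is that of $\zeta$. We use the map $(t,y)\mapsto S_tx_0-y$, whose Jacobian is $|\langle f(S_tx_0),\mathbf n\rangle|$, and we reach the same two conclusions.

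Now follow the successive flights, still ignoring the wires, until a dispatching gate is repeated. Each new gate is determined by $\zeta$, by the collecting end points and by the dispatching end points already used. Conditionally on these, its own end point is uniform in a ball of radius $\rho$. The probability that one of the first $N+1$ exits is grazing is therefore $O((N+1)\theta\rho^{-n})$. This is at most $\varepsilon$ for small $\theta$. A regular path repeats no gate, because $\Phi$ strictly decreases along it.

*Accidental encounters.* Fix a gate, and condition on everything except its apex $p$. The segment $]q,p]$ meets a given rectifiable curve only if $p$ lies in the cone with vertex $q$ over that curve. This cone has dimension at most $2<n$, so the event has probability zero.

We apply this to the other wires, to the finitely many possible flights, and to the segments joining the ends of these flights to the other apexes. None of these curves depends on $p$. Moreover, the end points are almost surely distinct, and none lies on a flight issued from another point. By construction, none lies in a funnel. So the gates almost surely form a circuit, and the path described above is regular. $\square$

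Below, $\|\cdot\|$ is the uniform norm on $[0,T]$.

**Lemma 4.3** *Let $\mathcal K\subset\mathcal P_L$ be compact, and let $\pi\mapsto\xi_\pi\in\mathcal C([0,T];\mathbb R^n)$ be continuous on $\mathcal K$. Suppose that a random circuit satisfies, for each $\pi\in\mathcal K$ and with probability at least $1-\varepsilon$,*

$$\limsup_{r\to0,\ \pi'\to\pi}\|x^{r,\pi'}-\xi_\pi\|\le\varepsilon .$$

*Then there is $r_1>0$ such that, for all $r<r_1$ and all $\pi\in\mathcal K$, the event $\|x^{r,\pi}-\xi_\pi\|>2\varepsilon$ has probability at most $2\varepsilon$.*

**Proof.** Otherwise, the conclusion fails along sequences $r_k\to0$ and $\pi_k\to\pi$. By Fatou's lemma, with probability at least $2\varepsilon$, infinitely many of the corresponding events occur. Since $\xi_{\pi_k}\to\xi_\pi$, this contradicts the hypothesis. $\square$

## 5 Descent laws as singular limits of gradient systems.

**Proposition 5.1** *Let $n\ge3$, $L\ge1$ and $T,\varepsilon>0$. Let $V$ be locally Lipschitz and positively homogeneous in $u$, with $|V(x,u)|^2\le\langle V(x,u),u\rangle$ for $x\in B_{L+3}$.*

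- **a.** *There is a random mobility whose trajectory, for each $\pi\in\mathcal P_L$, is within $\varepsilon$ of that of $(\mathrm F_V)$ on $[0,T]$, with probability at least $1-\varepsilon$.*
- **b.** *Suppose that $V(x,u)=u$ for $x$ near a polytope $P\subset B_L$, and let $K\subset\operatorname{int}P$ be compact. Then the same conclusion holds for the problems with $x_0\in K$, with a mobility equal to $I$ on $K$.*

**Proof.** Replacing $V$ by $(1-c_0)V+c_0u$ preserves the hypotheses and moves the trajectories by $O(c_0)$, uniformly on $\mathcal P_L$. So we may assume that $\langle V(x,u),u\rangle\ge c_0|u|^2$ with $c_0>0$. Let $\xi_\pi$ solve $(\mathrm F_V)$. Fix $\delta>0$ with $4\delta Te^{LT}\le\varepsilon/4$, and an integer $M\ge4n/\varepsilon$. Let $h$ be small and put $s=h^2$. The implied constants below do not depend on $h$ or $\pi$.

*The plan.* For $j\in\{1,\dots,M\}$, consider the points all of whose coordinates are at distance at least $s/(5M)$ from $s(\mathbb Z+j/M)$. They form disjoint closed cubes. In case **a**, the rooms are the cubes which meet $B_{L+2}$. We let $K_0$ be the set of points of $B_L$ for which these distances are at least $2s/(5M)$. A given $x_0\in B_L$ lies outside $K_0$ for at most $n$ values of $j$, and we draw $j$ uniformly.

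In case **b**, take $j=1$, discard the cubes which meet $P$, add $P$ as a room, and let $K_0=K$.

Choose a finite subset of the interiors of the rooms which is $O(s)$-dense in $B_{L+1}$ and in the rooms. Given $(y,\omega)$, put $W=V(y,\omega)$ and $w=W/|W|$. Let $Q(y,\omega)$ be a point of the finite set nearest to $y+hw$, and let $a(y,\omega)=|W|^2/\langle W,\omega\rangle$. Then

$$0<a\le1,\qquad\langle\omega,w\rangle\ge c_0,\qquad a\langle\omega,w\rangle w=W.\tag{5}$$

Apply lemma 4.2 with $\rho=s$, $N=\lfloor2LT/h\rfloor+1$ and failure probability $\varepsilon/4$. All wires have length $O(h)$ and start near the boundary of a room. So in case **b**, $A_r=I$ on $K$ for small $h$ and $r$.

*The run.* Let $\gamma$ be the resulting run, and let $y$ be an exit point with $|f(y)|>\delta$. Then $y\in B_L$. For any choice in (4), we have $q-p=hw+O(h^2)$, and $f=|f(y)|\omega+O(h)$ on $[p,q]$. By (5), the exit is safe, and during the transfer

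$$\dot\gamma=|f(y)|\,V(y',\omega)+O(h)=V(\gamma,f(\gamma))+O(h).$$

Such a transfer lasts at least $h/(2L)$. The run therefore continues up to a time $T'$ which is either $T$ or the first time at which $|f(\gamma)|\le\delta$.

Before $T'$, each flight in a cube lasts $O(s)$, and so does each motion from $y$ to $p$. There are $O(1/h)$ of these arcs, so their total duration is $O(h)$. Flights in $P$ solve $(\mathrm F_V)$ exactly. Consequently

$$\int_0^{T'}|\dot\gamma-V(\gamma,f(\gamma))|\,dt=O(h),$$

and Gronwall's lemma gives $|\gamma-\xi_\pi|=O(h)$ on $[0,T']$.

Suppose that $T'<T$. A curve with $|\dot x|\le|f(x)|$, starting where $|f|\le2\delta$, moves by at most $2\delta Te^{LT}$ in time $T$. This applies after $T'$ to $\xi_\pi$. By lemma 4.1, it also applies to $x^{r,\pi'}$, with its own force, when $(r,\pi')$ is close to $(0,\pi)$.

For small $h$, the hypothesis of lemma 4.3 thus holds with $\varepsilon/2$, and that lemma completes the proof. $\square$

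**Proof of theorem 3.2, b $\Rightarrow$ a.** If $\alpha>0$, apply proposition 5.1 to $\alpha V$, with horizon $T/\alpha$, and take $g=\alpha A^{-1}$. If $\alpha=0$, first replace $V$ by $V+c_0u$ with $c_0$ small. On $B_{L+3}$, this law satisfies **b** for some $\alpha'>0$.

We obtain random metrics $g_k$ such that, for each problem in $\mathcal P_k$, the error on $[0,k]$ exceeds $2^{-k}$ with probability at most $2^{-k}$. The Borel–Cantelli lemma gives almost sure convergence for compactly supported objectives. For a general objective and a compact time interval, cut $\Phi$ off outside a neighbourhood of the limit curve. $\square$

We shall use twice the following *completion*. Given a mobility $A$ and a compact set $K'\subset\Omega$, set $g=A^{-1}+\psi I$ on $\Omega$. Here $\psi\ge0$ is smooth, vanishes on $K'$, and is at least $\operatorname{dist}(\cdot,\partial C)^{-2}$ outside a larger compact set ($\psi=0$ if $C=\mathbb R^n$). Then $g$ is a barrier metric, and the trajectories of $A$ contained in $K'$ are unchanged.

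**Proof of theorem 2.1.a.** Translate so that $C$ contains a ball of radius $r_0$ about $0$. Fix $T$ and a compact set $K\subset\Omega$. Choose a polytope $P\subset\Omega$ with $K\subset\operatorname{int}P$, and any $L\geq1$ with $P\subset B_L$. For small $\kappa>0$, the set $C'=(1-\kappa)C$ contains $P$ in its interior. Let $p_{C'}$ be the projection on $C'$, and put

$$\nu(x)=x-p_{C'}(x),\qquad V(x,u)=u-\frac{\langle u,\nu(x)\rangle_+}{\max(|\nu(x)|,\kappa r_0/2)^2}\,\nu(x).\tag{6}$$

This law is locally Lipschitz and positively homogeneous, and it equals $u$ on $C'$. Each value $V(x,u)$ is the image of $u$ under a symmetric matrix between $0$ and $I$, so $|V|^2\le\langle V,u\rangle$.

For $\pi\in\mathcal P_L$ with $x_0\in K$, let $x$ solve $(\mathrm F_V)$ and let $z$ solve (GP). Both stay in $B_L$. We have $\frac{d}{dt}\frac12|\nu(x)|^2=\langle\nu(x),\dot x\rangle\le0$ whenever $|\nu(x)|\ge\kappa r_0/2$. Hence $x$ remains in $\{|\nu|\le\kappa r_0/2\}\cap B_L$, which is a compact subset of $\Omega$.

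Write $\eta=f(z)-\dot z\in N_C(z)$ and $\eta'=f(x)-\dot x$. Since $x\in C$, we have $\langle\eta,x-z\rangle\le0$. Since $\eta'$ is a nonnegative multiple of $\nu(x)$, of norm at most $L$, we have $\langle\eta',z-x\rangle\le L\operatorname{dist}(z,C')\le\kappa L^2$. Thus

$$\frac12\frac{d}{dt}|x-z|^2\le L|x-z|^2+\kappa L^2,\qquad\text{whence}\qquad\|x-z\|^2\le\kappa Le^{2LT}.$$

Apply proposition 5.1.b, with $\varepsilon$ so small that the successful trajectories lie in a fixed compact set $K'$ with $K\subset K'\subset\Omega$. Then complete the metric.

Let $K=K_k$ exhaust $\Omega$, take $T=k$ and $L\ge k$, and make the errors and the failure probability at most $2^{-k}$. The resulting metrics form a vanishing barrier. We conclude by the Borel–Cantelli lemma and a cut-off, as before. $\square$

## 6 Arbitrary dissipative curves as limits of barrier trajectories.

To prove theorem 3.1, we let the circuit first identify the objective, and then send the trajectory along a polygon prepared for it.

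A *route* is a list of points $z_0,\dots,z_m$ in $\Omega$, with a conductance for each side $[z_{j-1},z_j]$. Its *motion* consists in travelling the sides in turn.

**Lemma 6.1** *Let $\xi:[0,+\infty[\to C$ be locally absolutely continuous and satisfy (2), with $\xi(0)=x_0\in\Omega$ and $f(x_0)\ne0$. For any $T,\varepsilon>0$, there is a route with $z_0=x_0$ such that $\langle f,z_j-z_{j-1}\rangle>0$ on each side. Its motion has a duration in $]T,T+1[$ and is at each time at distance less than $\varepsilon$ from $\xi$.*

**Proof.** We make four arbitrarily small uniform changes to $\xi$ on $[0,T+\frac12]$.

First, replace $\xi(t)$ by $\xi(\vartheta t)$ with $\vartheta<1$. Then $|\dot\xi|^2\le\vartheta\langle f(\xi),\dot\xi\rangle$.

Secondly, for a constant $M$ and small $\kappa>0$, set

$$\xi_\kappa(t)=x_0+(1-\kappa)\int_0^t\dot\xi\,\mathbf 1_{\{|\dot\xi|\ge M\kappa\}} .$$

The measure of $\{0<|\dot\xi|<M\kappa\}$ tends to zero with $\kappa$. So $\xi_\kappa=\kappa x_0+(1-\kappa)\xi+o(\kappa)$, and this curve lies in $\Omega$. For small $\kappa$, we have $|f(\xi_\kappa)-f(\xi)|\le c_1\kappa$, with $c_1$ independent of $M$. Take $M\ge c_1\vartheta/(1-\vartheta)$. Wherever $|\dot\xi|\ge M\kappa$,

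$$\langle f(\xi_\kappa),\dot\xi\rangle\ge|\dot\xi|^2/\vartheta-c_1\kappa|\dot\xi|\ge|\dot\xi|^2 .$$

Thus $\xi_\kappa$ satisfies (2), and we may assume that $\xi$ lies in $\Omega$.

Thirdly, write $\dot\xi=G(t)f(\xi)$, where $G=\dot\xi\otimes\dot\xi/\langle f(\xi),\dot\xi\rangle$, and $G=0$ where $\dot\xi=0$. By (2), $0\le G\le I$. Approximate $G$ in $L^1$ by smooth matrices $0<\tilde G\le I$. By Gronwall's lemma, the solutions of $\dot x=\tilde G(t)f(x)$ from $x_0$ approximate $\xi$. By uniqueness, they avoid the zeros of $f$. So we may assume that $\xi$ is $\mathcal C^1$, with $0<|\dot\xi|^2\le\langle f(\xi),\dot\xi\rangle$.

Finally, take $z_j=\xi(j\tau)$ with $\tau=(T+\frac12)/m$. Give the $j$-th side the conductance $|\dot\xi|^2/\langle f(\xi),\dot\xi\rangle$, evaluated at time $j\tau$. As $m\to\infty$, this side is travelled with velocity $\dot\xi(j\tau)+o(1)$, hence in time $\tau(1+o(1))$, uniformly in $j$. $\square$

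**Lemma 6.2** *There is a subset $\mathcal G$ of full measure in $\mathbb S_d$ with the following property. Let $u_0\in\mathbb R^n$, let $(e_i)$ be an orthonormal basis, and put*

$$u(t)=u_0+\sum_{i=1}^n t^{(2d)^{i-1}}e_i,\qquad J=(2d)^n .$$

*If the gradients of $\Phi,\Psi\in\mathcal G$ are nonzero and have the same oriented direction at $J$ distinct points of this curve, then $\Phi=\Psi$.*

**Proof.** The linear map $\Psi\in\Pi_d\mapsto\nabla\Phi\wedge\nabla\Psi$ annihilates $\Phi$. For $\Phi=\sum x_i^d$, its kernel is exactly $\mathbb R\Phi$: the relations $x_i^{d-1}\partial_j\Psi=x_j^{d-1}\partial_i\Psi$ force $\partial_i\Psi=c\,x_i^{d-1}$ with a common constant $c$. By considering a nonzero minor, we see that the kernel is $\mathbb R\Phi$ for all $\Phi$ outside a proper algebraic cone. Let $\mathcal G$ be the complement of this cone in $\mathbb S_d$.

The components of $\nabla\Phi\wedge\nabla\Psi$ have degree less than $2d$. In the coordinates attached to $u_0$ and $(e_i)$, substituting $u(t)$ sends distinct monomials of such degree to distinct powers of $t$, all less than $J$. This is Kronecker's substitution. A component which vanishes at $J$ points of the curve therefore vanishes identically. So $\Psi=c\Phi$, and the orientation and the normalization give $c=1$. $\square$

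**Proof of theorem 3.1, b $\Rightarrow$ a.** Let $\mathbb P$ be a probability on $\mathbb S_d\times\Omega$ equivalent to Lebesgue measure. Fix $T>0$ and $0<\varepsilon<\frac12$.

By Lusin's theorem, there is a compact set $\mathcal K\subset\mathcal G\times\Omega$, with $\mathbb P(\mathcal K)\ge1-\varepsilon$, on which the conditions in **b** hold, $\pi\mapsto\xi_\pi$ is continuous, and $|f(x_0)|\ge\delta$ for some $\delta>0$. Multiply the polynomials by a fixed cut-off, equal to $1$ within distance $2$ of all the arcs $\xi_\pi([0,T+1])$ with $\pi\in\mathcal K$. Then $\mathcal K$ is a compact subset of some $\mathcal P_L$.

*Finitely many routes.* The conclusions of lemma 6.1 are strict. They persist under small changes of the problem in $\mathcal K$, of the sides and of the timing. By compactness, there are $\lambda>0$ and finitely many routes, one of which is assigned to each $\hat\pi\in\mathcal K$, such that the following holds for every $\pi=(\Phi,x_0)\in\mathcal K$ within $\lambda$ of $\hat\pi$.

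> **(P)** In the route assigned to $\hat\pi$, replace $z_0$ by $x_0$, and move the endpoints of each side by at most $\lambda$. Then $\langle f,v\rangle\ge\lambda$ on each resulting segment, where $v$ is its unit direction. Consider any path from $x_0$ which travels these segments in turn, joined by arcs of speed at most $L$ and of total duration at most $\lambda$. It lasts more than $T$, stays in $\Omega$, and is within $\varepsilon$ of $\xi_\pi$ on $[0,T]$.

*The first rooms.* Let $h$ be small and put $s=h^2$. Cover the initial points of $\mathcal K$ by finitely many cubes of a grid of mesh $s$, and shrink these slightly to obtain disjoint rooms. If the shrinking is slight enough, their interiors contain a compact set $K_0$ such that $\mathbb P(\pi\in\mathcal K,\ x_0\in K_0)\ge1-2\varepsilon$. The complement of the cubes is open and $O(s)$-dense. All further rooms will be placed in it, pairwise disjoint and of diameter at most $s$.

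*Identification of the objective.* Fix a finite $\frac1{10}$-net of the unit sphere. For each cube $R$ and each $\omega_0$ in this net, choose $u_0$ outside the cubes, within $O(s)$ of the centre of $R$ translated by $h\omega_0$. Use the curve of lemma 6.2 with $e_1=\omega_0$, and put $u_j=u(j\tau)$ for $1\le j\le J$. We take $\tau$ so small that these points lie outside the cubes and within $s$ of $u_0$, and that the directions of the chords $u_{j+1}-u_j$ are within $\frac1{10}$ of $\omega_0$.

For small $h$, the vector of *readings* $\big(f(u_j)/|f(u_j)|\big)_{j\le J}$ is defined and continuous on the compact set $\mathcal K_R=\{\pi\in\mathcal K:x_0\in R\}$. By lemma 6.2, it determines $\Phi$. Hence there is $\beta>0$ such that two problems in $\mathcal K_R$ whose readings all differ by at most $\beta$ have objectives within $\lambda/2$ of each other. As $R$ is small, the problems themselves are then within $\lambda$.

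Fix a finite $\frac\beta{10}$-net of the sphere. For each $j\le J$ and each list of $j-1$ vectors of this net, create a room near $u_j$. Take these rooms so small and so close to $u_j$ that:

- on a neighbourhood of each of them, $f/|f|$ is within $\beta/10$ of the reading at $u_j$, for all $\pi\in\mathcal K_R$;
- the segments between successive rooms have directions within $\frac15$ of $\omega_0$.

For each route, also create a room within $O(s)$ of each of the vertices $z_1,\dots,z_m$.

The instructions are as follows. Each points to a marked interior point of the next room.

1. On leaving $R$, round $\omega$ to some $\omega_0$, and go with conductance $1$ to the room near $u_1$.
2. On leaving a room near $u_j$ with $j<J$, append the rounded value of $\omega$ to the list. Go with conductance $1$ to the corresponding room near $u_{j+1}$.
3. On leaving a room near $u_J$, complete the list, and select $\hat\pi\in\mathcal K_R$ whose readings are within $\beta/2$ of it. Then visit in turn the rooms of the route assigned to $\hat\pi$, with the conductances of that route.

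If there is no such $\hat\pi$, or when a route is finished, the instruction is arbitrary.

Let $\pi\in\mathcal K$ with $x_0\in K_0$, and consider a $\rho$-run, with $\rho$ much smaller than all previous parameters. The exits in 1 and 2 are safe, because the direction of $f$ and that of the transfer are both close to $\omega_0$. These transfers have speed at least $\delta/4$ and total length $O(h)$. The final list is within $\beta/2$ of the true readings. So $\hat\pi$ exists, and it is within $\lambda$ of $\pi$.

The number of flights is bounded independently of $h$. Each lasts $O(s)$, since $|f|\ge\min(\delta/2,\lambda)$ along it. The total time spent off the sides of the route is thus $O(h)$. For small $h$, (P) shows that all exits up to time $T$ are safe, and that the run stays in $\Omega$, within $\varepsilon$ of $\xi_\pi$.

*Conclusion.* Apply lemma 4.2, with $N$ larger than $J$ plus the number of sides of any route, and then lemma 4.1. By Fubini's theorem, there is one circuit for which, on a set of problems of measure at least $1-3\varepsilon$, the curves $x^{r,\pi}$ converge on $[0,T]$ as $r\to0$ to a curve in $\Omega$ within $\varepsilon$ of $\xi_\pi$.

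Choose $r$ small, and then a compact set $K'\subset\Omega$ large. On a set of measure at least $1-4\varepsilon$, the trajectory lies in $K'$ on $[0,T]$ and is within $2\varepsilon$ of $\xi_\pi$. In particular, it does not see the cut-off. Complete $A_r$ to a barrier metric $g$. By lemma 4.2.b, we may also take $\rho$ and $r$ so small that $\{x\in K':g(x)\ne I\}$ has volume at most $\varepsilon$.

Take $T=k$ and $\varepsilon=2^{-k-1}$, with sets $K'$ exhausting $\Omega$. The Borel–Cantelli lemma gives both **a** and the last assertion of the theorem. $\square$

## 7 Obstructions. The plane and uniform convergence.

Let $C\ne\mathbb R^n$. Take the largest ball in $C$ centred at a given interior point, and shrink it by one half towards a contact point $b\in\partial C$. After a similarity, the closed unit ball lies in $\Omega\cup\{b\}$, with $b=(1,0,\dots,0)$, and $C\subset\{x_1\le1\}$. In this section, $(r,\theta)$ denote the polar coordinates of $(x_1,x_2)$ near $b$.

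The unit arcs $\theta=\pm(t-\frac1{10})$, for $0\le t\le\frac3{10}$, solve (GP) for the objectives $\mp\theta$. Let $z_\pm$ be the solutions which start at the same angles but at radius $1+\delta$. They stay within $O(\delta)$ of these arcs. We fix $\delta>0$ small; in particular, $z_\pm$ start and end in $\Omega$.

**Proof of theorem 2.1.c.** Let $\Phi$ be smooth, compactly supported and equal to $-\theta$ within distance $\frac12$ of $b$, and let $T=\frac3{10}$. Suppose that the trajectories $x_k$ converge to $z_+$. Then $x_k(T-\cdot)$ is the trajectory for $-\Phi$ issued from $x_k(T)$, and $x_k(T)\to z_+(T)\in\Omega$.

Locally uniform convergence for $-\Phi$ would imply that $z_+(T-\cdot)$ solves (GP) for $-\Phi$. Then $f(z_+)-\dot z_+$ would belong to $N_C\cap(-N_C)=\{0\}$. But the solution of $\dot z=f(z)$ is a circular arc through $(1+\delta)b$, which is not in $C$. $\square$

**Proof of theorem 2.1.b.** For small $\delta$, the curve $z_+$ runs freely in $\Omega$ while $\theta\le-\frac1{50}$, so $r=1+\delta$ there. When it reaches $\theta=0$, it has $r\le1$. From then on it follows a circle, which lies in $C$. The same holds for $z_-$, with $\theta$ changed into $-\theta$. The two curves thus exchange their radial order.

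To obtain convex objectives, put $\phi_\pm=\mp\theta+\epsilon r^{-2}$ on the disc $|x-b|\le\frac12$. In the polar frame, the vector $w=(1,\mp2\epsilon r^{-2})$ is tangent to the level curves, and

$$\langle\nabla^2\phi_\pm\,w,w\rangle=2\epsilon r^{-4}+O(\epsilon^3)>0$$

for small $\epsilon>0$. Hence $e^{\lambda\phi_\pm}$ has a positive definite Hessian on the disc for large $\lambda$. Multiply it by a cut-off supported in the disc and equal to $1$ for $|x-b|\le\frac25$. Add a large multiple of a smooth convex function which vanishes for $|x-b|\le\frac13$, has a positive definite Hessian elsewhere, and is strongly convex outside a compact set. This gives smooth strongly convex functions $\Phi_\pm$, equal to $e^{\lambda\phi_\pm}$ for $|x-b|\le\frac13$.

Up to a change of time, their (GP) trajectories from $z_\pm(0)$ are those of $\phi_\pm$. These are within $\delta/8$ of $z_\pm$ if $\epsilon$ is small. Let $T$ exceed both durations, and suppose that some metric $g$ has trajectories $x_\pm$ within $c=\delta/8$ of them. We keep only the parts which follow $z_\pm$. Then, on $x_\pm$,

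$$r>1+\tfrac\delta2\ \text{ where }\pm\theta\le-\tfrac1{30},\qquad r<1+\tfrac\delta2\ \text{ where }\pm\theta\ge\tfrac1{30}.\tag{7}$$

The functions $\phi_+,\phi_-$ are coordinates on the disc. Since $\phi_+$ has a negative derivative along $x_+$, this curve is a $\mathcal C^1$ graph $\phi_-=G(\phi_+)$. Consider $H=\phi_--G(\phi_+)$ along the part of $x_-$ which goes from $\theta=\frac1{20}$ to $\theta=-\frac1{20}$. It is well defined there.

On a level curve of $\phi_+$, the angle $\theta$ varies by $O(\epsilon)$, and $\phi_-=2\epsilon r^{-2}-\phi_+$ decreases with $r$. By (7), $H$ is therefore negative at the beginning and positive at the end.

At a zero of $H$, the two curves pass through the same point. Put $m_{ij}=\langle\nabla\phi_i,g^{-1}\nabla\phi_j\rangle$ at that point. This matrix is positive definite, and $G'=m_{+-}/m_{++}$. So $\dot H$ is a positive multiple of

$$-m_{--}+\frac{m_{+-}^2}{m_{++}}<0 .$$

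A function whose derivative is negative at each of its zeros cannot pass from negative to positive values. This contradiction proves **b**. $\square$

The last argument applies to a metric on any open set containing the two trajectories. Since the laws (6) approximate (GP), it also shows that theorem 3.2 is false for $n=2$.

## References

[1] F. Alvarez, J. Bolte, O. Brahic (2004) Hessian Riemannian gradient flows in convex programming, *SIAM J. Control Optim.*, **43**, 477–501.

[2] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm (2026) Follow the regularized leader does not converge in constrained optimization, arXiv:2610.35004.

[3] H. Attouch, J. Bolte, P. Redont, M. Teboulle (2004) Singular Riemannian barrier methods and gradient-projection dynamical systems for constrained optimization, *Optimization*, **53**, 435–454.

[4] T. Bárta, R. Chill, E. Fašangová (2012) Every ordinary differential equation with a strict Lyapunov function is a gradient system, *Monatsh. Math.*, **166**, 57–72.

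[5] R. Berthier, L. Pillaud-Vivien (2026) Incremental learning in mirror flows, arXiv:2606.23198.

[6] J. Bolte, M. Teboulle (2003) Barrier operators and associated gradient-like dynamical systems for constrained minimization problems, *SIAM J. Control Optim.*, **42**, 1266–1292.

[7] A. Braides, G. Buttazzo, I. Fragalà (2002) Riemannian approximation of Finsler metrics, *Asymptot. Anal.*, **31**, 177–187.

[8] H. Brézis (1973) Opérateurs maximaux monotones, *Mathematics Studies 5*, North-Holland.

[9] M. Camar-Eddine, P. Seppecher (2002) Closure of the set of diffusion functionals with respect to the Mosco-convergence, *Math. Models Methods Appl. Sci.*, **12**, 1153–1176.

[10] L. C. Evans, R. F. Gariepy (1992) Measure Theory and Fine Properties of Functions, CRC Press.

[11] A. Mielke, A. Montefusco, M. A. Peletier (2021) Exploring families of energy-dissipation landscapes via tilting: three types of EDP convergence, *Contin. Mech. Thermodyn.*, **33**, 611–637.
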